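# OPTIMAL SMOOTH MINIMAX OPTIMISATION IN ARBITRARY NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the gradient complexity of $\min_x\max_y g(x,y)$ when $g$ is $L$-smooth, $\sigma$-strongly convex in $x$ and concave in $y$, all with respect to arbitrary norms. Routray and Deshpande [14] bounded the primal-dual gap by $\mathcal O(L\Omega/k^2)$ after $k$ implicit steps, where $\Omega$ is the Bregman radius of the dual domain. They left the implementation of these steps open. We give an explicit deterministic method that reduces the gap from $\Delta$ to $\epsilon$ with
$$\mathcal O\Big(\sqrt{\theta_x\kappa_x}\,\big(\sqrt{L\Omega/\epsilon}+\log(\Delta/\epsilon)\big)\Big)$$
gradients. Here $\kappa_x=L/\sigma$, and $\theta_x\in[1,\kappa_x]$ is the prox constant of the primal norm. We prove a matching lower bound, valid for randomised algorithms and for every value of $\theta_x$. If $g$ is also $\mu$-strongly concave, the complexity is $\Theta(\sqrt{\theta_x\kappa_x\theta_y\kappa_y}\log(\Delta/\epsilon))$, with $\kappa_y=L/\mu$ and $\theta_y$ the dual prox constant. In the worst case over norms this is $\Theta(\kappa_x\kappa_y\log(\Delta/\epsilon))$, so the Euclidean dependence on the condition numbers is squared.

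## 1 Motivation

The constants of a minimax problem depend on the norm in which they are measured. For probability vectors or matrices, converting to the Euclidean norm can cost a power of the dimension. One would therefore like to run accelerated methods directly in the natural norm of the problem.

The GC-DIAG scheme of [14] does this at a conceptual level. Each iteration asks for an exact solution of a coupled system in $x$ and $y$, so its $\mathcal O(1/k^2)$ rate does not bound the number of gradient evaluations. Two obstacles to an implementation are identified in [14, Section 7]: the inner minimisation must be fast in a general norm, and the Euclidean proof that the inner iteration contracts does not carry over. We ask how many gradients are actually needed, and whether the Euclidean answer survives a change of norm.

## 2 Prior work

In Euclidean space, DIAG [15] uses $\tilde{\mathcal O}(\kappa_x\sqrt{L\Omega/\epsilon})$ gradients. Lin, Jin and Jordan [8] and Yang et al. [18] lowered $\kappa_x$ to $\sqrt{\kappa_x}$. Carmon et al. [2] removed the logarithm from the leading term, with a randomised method that controls one side of the gap. Kovalev and Gasnikov [7] obtained $\mathcal O(\sqrt{\kappa_x\kappa_y}\log(1/\epsilon))$ under strong concavity. The corresponding lower bounds are due to Ouyang and Xu [13] and Zhang, Hong and Zhang [19]. The recent preprint [12] treats separate smoothness constants in the Euclidean setting.

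In general norms, Mirror-Prox [10] has rate $\mathcal O(1/k)$. The rate $\mathcal O(1/k^2)$ is obtained in [3, 6] when the coupling is affine in $y$. For general couplings, Hien, Zhao and Haskell [4] use $\tilde{\mathcal O}(\epsilon^{-1/2})$ gradients in $x$ and $\tilde{\mathcal O}(\epsilon^{-1})$ in $y$. The closest upper bound known to us is that of Zhao [20], which is of order $\kappa_x\sqrt{L\Omega/\epsilon}$ times logarithms. We know of no lower bound for these minimax classes whose leading term exceeds the Euclidean one.

We borrow several ideas. Our outer loop follows [14, 15]. Paying for inexact steps with the convexity slack at the previous iterate, and starting from a positive weight, come from [2]. The inner loop builds on the dual-averaging form of Nesterov's method [16] and ends with an extragradient correction, as in [9, 10]. Restarting with a recentred prox function is classical [6]. The lower bound uses Nesterov's chain [11], its saddle-point versions [13, 19], and the flattening of small coordinates from Woodworth and Srebro [17]. Building a norm from the paths of a tree goes back to James [5], although our norm is different.

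## 3 Contributions

(1) We replace the implicit step of GC-DIAG by $\mathcal O(\sqrt{\theta_x\kappa_x})$ explicit steps and keep the $\mathcal O(1/k^2)$ rate for the full gap, under the assumptions of [14]. Compared with [20], the leading term has no logarithms and is smaller by a further factor $\sqrt{\kappa_x/\theta_x}$.

(2) We prove that this method is optimal up to a universal constant. Over arbitrary norms, the leading term of the best gap after $T$ gradients is $L^3\Omega/(\sigma^2T^2)$. In Euclidean space it is $L^2\Omega/(\sigma T^2)$.

(3) Under strong concavity we again obtain matching bounds. They show that the penalties for the two geometries multiply.

| Norms | Concave in $y$ (leading term) | Strongly concave in $y$ |
|---|---|---|
| Euclidean (known, see Section 2) | $\sqrt{\kappa_x}\sqrt{L\Omega/\epsilon}$ | $\sqrt{\kappa_x\kappa_y}\log(1/\epsilon)$ |
| Given prox constants (Theorem 1) | $\sqrt{\theta_x\kappa_x}\sqrt{L\Omega/\epsilon}$ | $\sqrt{\theta_x\kappa_x\theta_y\kappa_y}\log(\Delta/\epsilon)$ |
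| Arbitrary (Theorem 1 and Lemma 1) | $\kappa_x\sqrt{L\Omega/\epsilon}$ | $\kappa_x\kappa_y\log(\Delta/\epsilon)$ |

Table 1: Optimal numbers of gradient evaluations.

## 4 Problem Formulation

Let $\mathcal X\subseteq E$ and $\mathcal Y\subseteq F$ be closed convex subsets of finite-dimensional normed spaces. After passing to affine hulls, we may assume that both have nonempty interior. The single ambient space of [14] is recovered as $E\oplus F$. We study
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}g(x,y)$$
from a starting pair $(x_0,y_0)$ whose primal-dual gap is at most $\Delta$. We always assume the following.

**(A1)** $g$ is differentiable and $L$-smooth: both $\|\nabla_xg(x,y)-\nabla_xg(x',y')\|_*$ and $\|\nabla_yg(x,y)-\nabla_yg(x',y')\|_*$ are at most $L(\|x-x'\|+\|y-y'\|)$.

**(A2)** $g(\cdot,y)$ is $\sigma$-strongly convex and $g(x,\cdot)$ is concave.

We also assume one of two alternatives. The first is the setting of [14], with $\psi$ normalised.

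**(A3)** $\mathcal Y$ is compact and $D_\psi(y\|y_0)\le\Omega$ on $\mathcal Y$, where $\psi$ is continuous, 1-strongly convex, and differentiable at $y_0$.

**(A3′)** $g(x,\cdot)$ is $\mu$-strongly concave.

**Definition 1.** A *$\theta$-prox function* on a normed space is a 1-strongly convex function $\omega$ with $0\le\omega(u)\le\frac\theta2\|u\|^2$ for all $u$.

We fix a $\theta_x$-prox function $\omega_x$ on $E$ and, under (A3′), a $\theta_y$-prox function $\omega_y$ on $F$. Lemma 1 shows that this is no additional restriction.

An algorithm knows the norms, sets, prox functions and parameters. It learns about $g$ by querying values and gradients, and only these queries are counted. The *complexity* is the least $T$ such that, for every geometry with the given parameters, some randomised $T$-query algorithm reaches gap at most $\epsilon$ with probability at least $1/2$ on every admissible $g$.

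**Theorem 1.** *There is a universal $c>0$ such that the following holds for $\kappa_x\ge36$, $1\le\theta_x\le\kappa_x$ and $0<\epsilon\le c\Delta$.*

*(i) Under (A1)–(A3), for every $\Omega>0$, the complexity is*
$$\Theta\Big(\sqrt{\theta_x\kappa_x}\,\big(\sqrt{L\Omega/\epsilon}+\log(\Delta/\epsilon)\big)\Big).$$

*(ii) Under (A1), (A2) and (A3′), with $\kappa_y\ge36$ and $1\le\theta_y\le\kappa_y$, the complexity is*
$$\Theta\Big(\sqrt{\theta_x\kappa_x\theta_y\kappa_y}\,\log(\Delta/\epsilon)\Big).$$

*All implied constants are universal. The upper bounds are deterministic and hold for all $\kappa_x,\kappa_y,\theta_x,\theta_y\ge1$. The lower bounds hold even if a query returns all derivatives of $g$.*

The upper bounds are proved in Section 6 and the lower bounds in Section 7.

## 5 Preliminaries

### 5.1 Bregman divergences and prox functions

Recall that $D_\psi(y\|y_0)=\psi(y)-\psi(y_0)-\langle\nabla\psi(y_0),y-y_0\rangle$. We call $r:\mathcal Y\to\mathbb R$ a *regulariser* if it is continuous and 1-strongly convex with minimum value $0$. Both $D_\psi(\cdot\|y_0)$ and $\omega_y(\cdot-y_0)$ are regularisers. If $z^*$ minimises a 1-strongly convex function $\phi$ over a convex set, then on that set
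$$\phi(z)\ge\phi(z^*)+\tfrac12\|z-z^*\|^2.\tag{1}$$

Standard prox functions give $\theta=1$ in Euclidean space, $\theta=1/(p-1)$ in $\ell_p$ for $1<p\le2$, and $\theta=\mathcal O(\log d)$ in $\ell_1^d$. The next lemma is a finite-dimensional form of the known fact that a smooth strongly convex function forces a space to be isomorphic to a Hilbert space (see [1]).

**Lemma 1.** *Under (A1) and (A2), $E$ has a $\kappa_x$-prox function. If (A3′) also holds, $F$ has a $\kappa_y$-prox function.*

*Proof.* By Rademacher's theorem, $\nabla_xg(\cdot,y_0)$ has a derivative $H$ at some interior point of $\mathcal X$. It satisfies $\sigma\|u\|^2\le\langle Hu,u\rangle\le L\|u\|^2$. Take $\omega(u)=\langle Hu,u\rangle/(2\sigma)$. The argument for $F$ is symmetric. □

Having such a function is a property of the norm alone, so one can be selected before any query is made.

### 5.2 Convex-concave setting

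Write
$$f(x)=\max_{y\in\mathcal Y}g(x,y),\qquad h(y)=\min_{x\in\mathcal X}g(x,y),\qquad \operatorname{Gap}(x,y)=f(x)-h(y).$$
Let $x^*(y)$ minimise $g(\cdot,y)$. By (A2), the error of $x$ as a response to $y$ satisfies
$$d(x,y):=g(x,y)-h(y)\ge\tfrac\sigma2\|x-x^*(y)\|^2.\tag{2}$$

### 5.3 Motivating the algorithm

An accelerated proximal step for $h$ from $y^\circ$, with weight $A$ and interpolation parameter $\tau$, is the saddle problem
$$\min_{x\in\mathcal X}\max_{z\in\mathcal Y}\ G(x,z)-r(z),\qquad G(x,z):=A\,g\big(x,(1-\tau)y^\circ+\tau z\big).\tag{3}$$
When $AL\tau^2$ is small, the regulariser dominates the curvature of $G$ in $z$. One update of $z$ per accelerated step in $x$ then suffices, and no fixed-point iteration is needed.

We also avoid solving (3) to high accuracy. The error will be proportional to the squared distance from the warm start to the new best response, and the outer potential can absorb an error of this size.

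### 5.4 An explicit step with general norms

**Algorithm 1** $\mathtt{STEP}(x^\circ,y^\circ,r,A,\tau)$

1. Define $G$ by (3). Set $M=AL$, $N=\lceil11\sqrt{\theta_x\kappa_x}\rceil$, $b_t=\frac t{4M}$, $B_t=\frac{t(t+1)}{8M}$ and $\alpha_t=\frac2{t+1}$.
2. Set $u_0=v_0=x^\circ$ and $z_0=\arg\min_{\mathcal Y}r$.
3. For $t=1,\dots,N$, compute
$$\begin{aligned}
w_t&=(1-\alpha_t)u_{t-1}+\alpha_tv_{t-1},\\
z_t&=\arg\min_{z\in\mathcal Y}\{r(z)-\langle\nabla_zG(w_t,z_{t-1}),z\rangle\},\\
v_t&=\arg\min_{x\in\mathcal X}\Big\{\omega_x(x-x^\circ)+\sum_{i=1}^tb_i\langle\nabla_xG(w_i,z_i),x\rangle\Big\},\\
u_t&=(1-\alpha_t)u_{t-1}+\alpha_tv_t.
\end{aligned}$$
4. Set $\bar z=B_N^{-1}\sum_{t=1}^Nb_tz_t$, $x^+=u_N$ and $y^+=(1-\tau)y^\circ+\tau\bar z$.
5. Let $r^+$ be $r-\langle\nabla_zG(u_N,z_N),\cdot\rangle$, shifted to have minimum $0$. Return $(x^+,y^+,r^+)$.

A call uses $2N+1\le25\sqrt{\theta_x\kappa_x}$ gradients. Since $r^+-r$ is affine, the subproblems remain ordinary mirror steps when calls are chained.

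**Lemma 2.** *Let $r$ be a regulariser, $\tau\in(0,1]$ and $0<AL\tau^2\le1/5$. There are numbers $H$ and $R\ge0$ such that, for all $x\in\mathcal X$ and $z\in\mathcal Y$,*
$$G(x^+,z)+r^+(z)-r(z)\le H-R,\tag{4}$$
$$A\,g(x^+,y^+)\le H\le A\,g(x,y^+)+\tfrac4{25}R+\tfrac{A\sigma}{30}\|x-x^\circ\|^2.\tag{5}$$

*Proof.* Introduce the affine models
$$\begin{aligned}
\underline G_t(x)&=G(w_t,z_t)+\langle\nabla_xG(w_t,z_t),x-w_t\rangle-r(z_t)\ \le\ G(x,z_t)-r(z_t),\\
\overline G_t(z)&=G(u_t,z_t)+\langle\nabla_zG(u_t,z_t),z-z_t\rangle\ \ge\ G(u_t,z).
\end{aligned}$$
Let $e_t=\nabla_zG(u_t,z_t)-\nabla_zG(w_t,z_{t-1})$. By (A1), $\|e_t\|_*\le M\tau\|u_t-w_t\|+M\tau^2\|z_t-z_{t-1}\|$. Hence
$$\|e_t\|_*^2\le\tfrac25M\|u_t-w_t\|^2+\tfrac2{25}\|z_t-z_{t-1}\|^2.$$
Put $U_t=\underline G_t(u_t)+M\|u_t-w_t\|^2+\frac2{25}\|z_t-z_{t-1}\|^2$. For every $z\in\mathcal Y$,
$$\begin{aligned}
\overline G_t(z)-r(z)&\overset{(a)}\le G(u_t,z_t)-r(z_t)+\langle e_t,z-z_t\rangle-\tfrac12\|z-z_t\|^2\\
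&\overset{(b)}\le\underline G_t(u_t)+\tfrac M2\|u_t-w_t\|^2+\|e_t\|_*^2-\tfrac14\|z-z_t\|^2\\
&\le U_t-\tfrac14\|z-z_t\|^2.
\end{aligned}\tag{6}$$
Step (a) is (1) for the problem defining $z_t$. Step (b) uses smoothness in $x$ and Young's inequality.

For $t\ge2$, applying (6) at index $t-1$ with $z=z_t$ gives
$$\underline G_t(u_{t-1})\le G(u_{t-1},z_t)-r(z_t)\le U_{t-1}-\tfrac14\|z_t-z_{t-1}\|^2.\tag{7}$$
We have $\alpha_t=b_t/B_t$, $u_t-w_t=\alpha_t(v_t-v_{t-1})$ and $MB_t\alpha_t^2\le\frac12$. Therefore
$$B_tU_t\le B_{t-1}\underline G_t(u_{t-1})+\Big[b_t\underline G_t(v_t)+\tfrac12\|v_t-v_{t-1}\|^2\Big]+\tfrac2{25}B_t\|z_t-z_{t-1}\|^2.\tag{8}$$
Let $\Psi_t=\min_{x\in\mathcal X}\{\omega_x(x-x^\circ)+\sum_{i\le t}b_i\underline G_i(x)\}$. The minimum is attained at $v_t$, and $\Psi_0=0$. By (1), the bracket in (8) is at most $\Psi_t-\Psi_{t-1}$.

For $t\ge2$ we have $B_t\le3B_{t-1}$. Since $\frac6{25}<\frac14$, (7) and (8) give
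$$B_tU_t-\Psi_t\le B_{t-1}U_{t-1}-\Psi_{t-1}.$$
Set $R=B_N^{-1}\sum_tb_tr(z_t)\ge r(\bar z)\ge0$. For $t=1$, (8) and (1) give $B_1U_1-\Psi_1\le\frac4{25}b_1r(z_1)\le\frac4{25}B_NR$. Using concavity of $G(x,\cdot)$, we conclude that
$$U_N\le\frac{\Psi_N}{B_N}+\tfrac4{25}R\le G(x,\bar z)-R+\tfrac4{25}R+\frac{4\theta_xM}{N^2}\|x-x^\circ\|^2.\tag{9}$$

Finally, let $U=\max_{\mathcal Y}(\overline G_N-r)$ and $H=U+R$. Then $r^+=r-\overline G_N+U$, which proves (4). Evaluating at $\bar z$ gives $U\ge G(x^+,\bar z)-R$, which is the left side of (5). By (6), $U\le U_N$. The right side of (5) follows from (9) and $4\theta_xM/N^2\le4A\sigma/121\le A\sigma/30$. □

## 6 Proposed algorithm

### 6.1 Dual explicit accelerated gradient method

**Algorithm 2** Input: $x_0\in\mathcal X$, $y_0\in\mathcal Y$, a regulariser $r_0$, and $K\ge1$.

1. Set $A_k=\frac{(k+2)(k+3)}{20L}$, $a_0=A_0$, $a_{k+1}=A_{k+1}-A_k$ and $\tau_k=\frac{a_{k+1}}{A_{k+1}}=\frac2{k+4}$.
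2. For $k=0,\dots,K-1$, set $(x_{k+1},y_{k+1},r_{k+1})=\mathtt{STEP}(x_k,y_k,r_k,A_{k+1},\tau_k)$.
3. Return $\bar x_K=A_K^{-1}\sum_{k=0}^Ka_kx_k$ and $y_K$.

The point $y_0$ need not minimise $r_0$.

**Convergence analysis.** For $y\in\mathcal Y$, define the potential
$$\Phi_k(y)=\sum_{i=0}^ka_ig(x_i,y)-A_kh(y_k)+A_kd(x_k,y_k)+r_k(y).$$

**Lemma 3.** *The potential satisfies $\Phi_{k+1}(y)\le\Phi_k(y)$. Consequently, for every $y\in\mathcal Y$,*
$$g(\bar x_K,y)-h(y_K)\le\frac{12\operatorname{Gap}(x_0,y_0)+20L\,r_0(y)}{(K+2)(K+3)}.\tag{10}$$

*Proof.* Lemma 2 applies because $A_{k+1}L\tau_k^2=\frac{k+3}{5(k+4)}$. Take its $H$ and $R$, and abbreviate
$$\mathcal E=H-A_{k+1}h(y_{k+1}),\quad d^+=d(x_{k+1},y_{k+1}),\quad d'=d(x_{k+1},y_k),\quad d^\circ=d(x_k,y_k).$$
The left side of (5) says that $A_{k+1}d^+\le\mathcal E$. Apply the triangle inequality along $x^*(y_{k+1}),\,x_{k+1},\,x^*(y_k),\,x_k$, and then (2). This gives
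$$\sigma\|x^*(y_{k+1})-x_k\|^2\le6(d^++d'+d^\circ).$$
The right side of (5) at $x=x^*(y_{k+1})$ now yields $\mathcal E\le\frac4{25}R+\frac15\mathcal E+\frac15A_{k+1}(d'+d^\circ)$. Since $A_{k+1}\le2A_k$,
$$2\mathcal E\le\tfrac25R+A_k(d'+d^\circ).\tag{11}$$
Next, (4) at $z=y$ and concavity give
$$a_{k+1}g(x_{k+1},y)+A_k\big(h(y_k)+d'\big)+r_{k+1}(y)-r_k(y)\le H-R.$$
Hence
$$\Phi_{k+1}(y)-\Phi_k(y)\le\mathcal E-R+A_{k+1}d^+-A_k(d'+d^\circ)\le2\mathcal E-R-A_k(d'+d^\circ)\overset{(11)}\le0.$$
For (10), convexity gives $\Phi_K(y)\ge A_K(g(\bar x_K,y)-h(y_K))$, while $\Phi_0(y)\le2A_0\operatorname{Gap}(x_0,y_0)+r_0(y)$. □

### 6.2 Restarting

*Proof of the upper bound in Theorem 1(i).* Run Algorithm 2 with three iterations $J$ times, and then once with $K$ iterations. Each run starts from the preceding output and uses the original regulariser $D_\psi(\cdot\|y_0)$.

By (10), a short run turns a gap $\Delta'$ into at most $\frac25\Delta'+\frac23L\Omega$. After $J$ short runs the gap is at most $(\frac25)^J\Delta+\frac{10}9L\Omega$. By (10) again, the final gap is at most
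$$\Big(\frac25\Big)^J\Delta+\frac{34L\Omega}{K^2}.\tag{12}$$
The number of gradients is at most $25\sqrt{\theta_x\kappa_x}\,(3J+K)$. Choose $J=\lceil\log_2(2\Delta/\epsilon)\rceil$ and $K=\lceil9\sqrt{L\Omega/\epsilon}\rceil$. □

Taking $J=K$ in (12) gives a schedule that needs no knowledge of $\Delta$ or $\Omega$.

*Proof of the upper bound in Theorem 1(ii).* Consider one run from a pair $(x_0,y_0)$ with gap $\Delta_0$, using $r_0=\omega_y(\cdot-y_0)$ and $K=\lceil12\sqrt{\theta_y\kappa_y}\rceil$. Let $\Delta_1$ be the gap of its output. Let $y^*$ maximise $h$, and let $\hat y$ maximise $g(\bar x_K,\cdot)$. Both functions are $\mu$-strongly concave, so
$$\tfrac\mu2\|y_0-y^*\|^2\le h(y^*)-h(y_0)\le\Delta_0,\qquad\tfrac\mu2\|\hat y-y^*\|^2\le f(\bar x_K)-g(\bar x_K,y^*)\le\Delta_1.$$
Thus $r_0(\hat y)\le2\theta_y(\Delta_0+\Delta_1)/\mu$. Inequality (10) at $\hat y$ gives $144\Delta_1\le12\Delta_0+40(\Delta_0+\Delta_1)$, that is, $\Delta_1\le\Delta_0/2$. Repeat the run $\lceil\log_2(\Delta/\epsilon)\rceil$ times, recentring $r_0$ each time. □

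## 7 Matching lower bounds

We place a quadratic saddle problem on an unknown branch of a tree. The two norms are chosen so that this quadratic is admissible for every branch, and therefore they reveal nothing about the branch. We then modify the quadratic so that a query is unlikely to uncover more than one new vertex.

In this section $|\cdot|$ is the Euclidean norm or its operator norm, $|\cdot|_\infty$ is the maximum norm, and $C$ denotes universal constants.

### 7.1 Norms on a tree

Let $\mathcal T$ be the set of nonempty words of length at most $m$ over $\{1,\dots,W\}$. A *path* is the set of nonempty prefixes of a word of length at most $m$. The empty set is a path, and so is the intersection of two paths.

For $u\in\mathbb R^{\mathcal T}$ and a path $P$, define a sequence $u_P$ indexed by $\mathbb Z$. Its $j$th entry is the value of $u$ at the word of length $j$ in $P$, or $0$ if there is no such word. Put
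$$(\partial s)_j=s_{j-1}-s_j,\qquad(\partial^*s)_j=s_{j+1}-s_j.$$
These operators are adjoint and have norm at most $2$. For parameters $\ell\ge\vartheta\ge1$, let
$$Q_P(u)=|u_P|^2+\ell^2|\partial u_P|^2+\vartheta\sum_{a\in\mathcal T\setminus P}u(a)^2.$$
The *$(\vartheta,\ell)$-norm* is the norm whose unit ball is the convex hull of $\bigcup_P\{u:Q_P(u)\le1\}$.

**Lemma 4.** *For every path $P$, the $(\vartheta,\ell)$-norm satisfies*
$$|u|^2\le\|u\|^2\le\vartheta|u|^2,\qquad\|u\|^2\le Q_P(u)\le\frac{17\ell^2}\vartheta\|u\|^2.\tag{13}$$
*In particular, $\frac\vartheta2|\cdot|^2$ is a $\vartheta$-prox function. If $E$ and $F$ carry the $(\vartheta_1,\ell_1)$-norm and the $(\vartheta_2,\ell_2)$-norm, then*
$$|\langle v_P,\partial u_P\rangle|\le\frac8{\sqrt{\vartheta_1\vartheta_2}}\|u\|_E\|v\|_F.\tag{14}$$

*Proof.* By definition $\|u\|^2\le Q_P(u)$, and $P=\emptyset$ gives $\|u\|^2\le\vartheta|u|^2$. Each generating ellipsoid lies in the Euclidean unit ball, so $|u|\le\|u\|$. By convexity in each argument, it suffices to prove the remaining bounds on the generating ellipsoids.

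Suppose $Q_{P'}(u)\le1$ and put $s=u_{P'}$. For every $j$,
$$s_j^2\le\sum_i|s_i^2-s_{i-1}^2|\le2|s||\partial s|\le\frac{|s|^2+\ell^2|\partial s|^2}\ell\le\frac1\vartheta.$$
Split $u_P=s'+s''$ with $s'=u_{P\cap P'}$. The entries of $s''$ come from outside $P'$, so
$$|s'|\le1,\qquad|s'|_\infty\le\vartheta^{-1/2},\qquad|s''|\le\vartheta^{-1/2}.\tag{15}$$
The sequence $s'$ is an initial segment of $s$. Thus $\partial s'$ consists of an initial segment of $\partial s$, of norm at most $1/\ell\le1/\vartheta$, and one more entry of size at most $\vartheta^{-1/2}$. Also, $\partial^*s'$ is a shift of $-\partial s'$. Hence, for any square-summable $t$,
$$\max\{|\langle t,\partial s'\rangle|,\,|\langle t,\partial^*s'\rangle|\}\le\frac{|t|}\vartheta+\frac{|t|_\infty}{\sqrt\vartheta}.\tag{16}$$
It also follows that $|\partial u_P|\le|\partial s'|+2|s''|\le4/\sqrt\vartheta$. Therefore $Q_P(u)\le\vartheta+16\ell^2/\vartheta\le17\ell^2/\vartheta$, which completes (13).

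For (14), take $v$ in a generating ellipsoid of $F$, possibly for a different path, and split $v_P=t'+t''$ in the same way. Each of the four resulting terms is at most $2/\sqrt{\vartheta_1\vartheta_2}$ in absolute value:

- For $\langle t'',\partial s''\rangle$, use (15) and $|\partial|\le2$.
- For $\langle t'',\partial s'\rangle$ and $\langle t',\partial s''\rangle=\langle\partial^*t',s''\rangle$, use (15) and (16).
- For $\langle t',\partial s'\rangle=\langle\partial^*t',s'\rangle$, apply (16) on the side with the larger $\vartheta_i$. This gives the bound $1/\max\{\vartheta_1,\vartheta_2\}+1/\sqrt{\vartheta_1\vartheta_2}$. □

Inequality (14) gains a factor from both norms at once. This is why the two geometric penalties multiply.

From now on, fix parameters with
$$1\le\vartheta_1\le\frac L{36\sigma},\qquad1\le\vartheta_2\le\frac L{36\mu},\qquad\ell_1^2=\frac{\vartheta_1L}{36\sigma},\qquad\ell_2^2=\frac{\vartheta_2L}{36\mu}.\tag{17}$$
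Then $\ell_i\ge\vartheta_i$. Let $E,F$ be the corresponding spaces, with forms $Q_P^{(1)},Q_P^{(2)}$. Choose $\beta\in\{0,2\ell_1\ell_2\}$, put $n=\max\{\ell_1,\beta\}$, and define
$$q_P(x,y)=\sigma Q_P^{(1)}(x)+2\beta\sqrt{\sigma\mu}\,\langle y_P,\partial x_P\rangle-\mu Q_P^{(2)}(y).$$
The uncoupled case $\beta=0$ is needed only for the additive logarithm in Theorem 1(i). By Lemma 4, for every $P$,
$$\begin{gathered}
2\sigma\|u\|^2\le\nabla^2_{xx}q_P[u,u]\le\tfrac{34}{36}L\|u\|^2,\qquad2\mu\|v\|^2\le-\nabla^2_{yy}q_P[v,v]\le\tfrac{34}{36}L\|v\|^2,\\
|\nabla^2_{xy}q_P[u,v]|\le\tfrac{32}{36}L\|u\|\|v\|.
\end{gathered}\tag{18}$$

### 7.2 A slowly decaying solution

**Lemma 5.** *There is a universal $c_0>0$ with the following property. For every $S>0$ there are an integer $j_0\ge1$ and square-summable sequences $s,t$, vanishing for $j\le0$, such that:*

*(a) The sequences $p=s+\ell_1^2\partial^*\partial s+\beta\partial^*t$ and $p'=\beta\partial s-t-\ell_2^2\partial^*\partial t$ vanish for $j>j_0$, and $2|p|^2+2|p'|^2\le S$.*

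*(b) $|t|^2\le S$, and $t=0$ if $\beta=0$.*

*(c) $s_j>0$ for $j>j_0$, and $\sum_{j>j_0+T}s_j^2\ge c_0Se^{-2T/n}$ for every integer $T\ge0$.*

*Proof.* We first find $\xi\in(0,1/n]$ and $Y\in[0,4/3]$ with
$$1-\ell_1^2\xi^2=\beta\xi Y,\qquad\beta\xi=(1-\ell_2^2\xi^2)Y.\tag{19}$$
If $\beta=0$, take $\xi=1/\ell_1$ and $Y=0$. Otherwise, $(1-\ell_1^2\xi^2)(1-\ell_2^2\xi^2)-\beta^2\xi^2$ is positive at $0$ and negative at $1/\beta$. Take a root $\xi$ between them and set $Y=\beta\xi/(1-\ell_2^2\xi^2)$, noting that $\ell_2\xi\le\frac12$.

Define $\nu$ by $2\sinh(\nu/2)=\xi$. In both cases $0<\nu\le1/n\le1$, and each of $\ell_1\nu$, $\beta\nu$ and $Y\ell_2^2\nu^2$ is at most $1$.

Fix a smooth $\varphi$ with $\varphi(a)=0$ for $a\le0$ and $\varphi(a)=e^{-a}$ for $a\ge1$. For $\lambda>0$, put
$$s_j=\lambda\varphi(\nu j),\qquad t_j=\lambda Y\varphi\big(\nu(j-\tfrac12)\big),\qquad j_0=\lceil1/\nu\rceil+1.$$
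For $j>j_0$, only the exponential part of $\varphi$ enters $p_j$ and $p'_j$. There
$$p_j=\lambda e^{-\nu j}(1-\ell_1^2\xi^2-\beta\xi Y),\qquad p'_j=\lambda e^{-\nu(j-1/2)}\big(\beta\xi-(1-\ell_2^2\xi^2)Y\big),$$
and both vanish by (19). They also vanish for $j<0$.

First and second differences of $\varphi$ at spacing $\nu$ are bounded by $C\nu$ and $C\nu^2$. So the remaining $j_0+1\le4/\nu$ entries of $p$ and $p'$ have size at most $C\lambda$. Together with $|\varphi(a)|\le Ce^{-a}$, this gives $2|p|^2+2|p'|^2+|t|^2\le C\lambda^2/\nu$. Choosing $\lambda^2=S\nu/C$ proves (a) and (b). For (c),
$$\sum_{j>j_0+T}s_j^2=\frac{\lambda^2e^{-2\nu(j_0+T+1)}}{1-e^{-2\nu}}\ge\frac{e^{-8}}{2C}\,Se^{-2T/n}.\qquad□$$

### 7.3 Hiding the branch

**Proposition 1.** *Fix parameters as in (17), a choice of $\beta$, $S>0$ and an integer $T\ge0$. For suitable $m$ and $W$ there is a finite family of $C^\infty$ functions on $E\times F$, each satisfying (A1), (A2) and (A3′), with the following property.*

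*Let $\mathcal X=E$. Let $\mathcal Y$ be a closed convex set containing $0$, and containing $\{y:|y|^2\le S/\mu\}$ if $\beta>0$. Then every member has $\operatorname{Gap}(0,0)\le S$. For every randomised $T$-query algorithm, there is a member on which, with probability at least $3/4$, the output satisfies*
$$\operatorname{Gap}(\hat x,\hat y)\ge c_1Se^{-2T/n}.$$
*Here $c_1\in(0,1/e]$ is universal, and queries may return all derivatives.*

*Proof.* Take $s,t,p,p',j_0$ from Lemma 5 and put $\Gamma=\sum_{j>j_0+T}s_j^2$. We will choose $m>j_0+T$ large, then $\eta\in(0,1]$ small, and finally $W$ large.

**Construction.** Let $\pi$ be a word of length $m$ whose first $j_0$ letters equal $1$. Write $\pi_j$ for its prefix of length $j$, and write $q_k$ for $q_P$ with $P=\{\pi_1,\dots,\pi_k\}$. For $k\ge2$, the quadratic form $q_k-q_{k-1}$ involves only the coordinates of $\zeta=(x,y)$ at $\pi_{k-1}$ and $\pi_k$. Its coefficients do not depend on $W$.

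Fix a smooth nondecreasing $\rho$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put
$$\delta^2=\frac{e^{-2/\eta}}{8m},\qquad\phi(a)=a^2\rho(|a|/\delta-3).$$
Then $\phi(a)=0$ for $|a|\le\delta$ and $\phi(a)=a^2$ for $|a|\ge2\delta$. Moreover, $|\phi'(a)|\le C|a|$ and $|\phi''|\le C$. For $j_0<k\le m$, define
$$Z_k(\zeta)=\sum_{j=k-1}^m\big[\phi(x(\pi_j))+\phi(y(\pi_j))\big],\qquad\chi_k(\zeta)=\rho(\eta\ln Z_k)\,\rho(-\eta\ln|\zeta|^2),$$
with $\chi_k=0$ where $Z_k=0$. These functions are smooth, and $1\ge\chi_{j_0+1}\ge\dots\ge\chi_m\ge0$. The family consists of the functions
$$g_\pi=q_{j_0}+\sum_{k=j_0+1}^m\chi_k\,(q_k-q_{k-1})-2\sum_{j=1}^{j_0}\big[\sqrt\sigma\,p_j\,x(\pi_j)+\sqrt\mu\,p'_j\,y(\pi_j)\big].$$

**Admissibility.** Where $Z_k<e^{-2/\eta}$, the function $\chi_k$ vanishes locally. Elsewhere, the squares of the coordinates occurring in $Z_k$ sum to at most $Z_k+8m\delta^2\le2Z_k$. There we have $|\nabla Z_k|\le C\sqrt{Z_k}$, $|\nabla^2Z_k|\le C$ and $|\zeta|^2\ge Z_k$. Consequently
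$$|\nabla\chi_k|\le\frac{C\eta}{\sqrt{Z_k}},\quad|\nabla^2\chi_k|\le\frac{C\eta}{Z_k},\quad|q_k-q_{k-1}|\le C'Z_k,\quad|\nabla(q_k-q_{k-1})|\le C'\sqrt{Z_k},$$
where $C'$ is independent of $\eta,W,\pi,\zeta$. By the product rule,
$$\Big|\nabla^2g_\pi-\Big(\nabla^2q_{j_0}+\sum_k\chi_k\nabla^2(q_k-q_{k-1})\Big)\Big|\le CC'm\eta.$$
Since the $\chi_k$ are ordered, the expression in parentheses is a convex combination of $\nabla^2q_{j_0},\dots,\nabla^2q_m$. It therefore satisfies (18).

Take $\eta$ so small that the error is at most $\min\{\sigma,\mu\}\le L/36$. Both norms dominate $|\cdot|$, so $g_\pi$ is $\sigma$-strongly convex and $\mu$-strongly concave. Each Hessian block is a bilinear form of norm at most $L$; for the two semidefinite blocks this uses Cauchy–Schwarz. Integration along segments gives (A1).

All $\chi_k$ vanish near the origin. Hence strong convexity, strong concavity and Lemma 5(a) give
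$$\operatorname{Gap}(0,0)\le\frac{|\nabla_xg_\pi(0)|^2}{2\sigma}+\frac{|\nabla_yg_\pi(0)|^2}{2\mu}\le2|p|^2+2|p'|^2\le S.$$

**An approximate saddle point.** Define $\tilde\zeta=(\tilde x,\tilde y)$ by $\tilde x(\pi_j)=s_j/\sqrt\sigma$ and $\tilde y(\pi_j)=t_j/\sqrt\mu$ for $1\le j\le m$, with all other coordinates zero. By Lemma 5(b), $\tilde y\in\mathcal Y$.

Since $s_m>0$, all $\chi_k$ equal $1$ near $\tilde\zeta$ once $\eta$ is small. There $g_\pi$ equals $q_m$ plus its linear term. By Lemma 5(a), $\nabla g_\pi(\tilde\zeta)$ vanishes except at $\pi_m$, where the terms involving $s_{m+1}$ and $t_{m+1}$ are missing. Thus
$$\gamma_m:=\frac{|\nabla_xg_\pi(\tilde\zeta)|^2}\sigma+\frac{|\nabla_yg_\pi(\tilde\zeta)|^2}\mu$$
does not depend on $\eta,W,\pi$, and it tends to $0$ as $m\to\infty$. Fix $m$ such that
$$\gamma_m\le\Gamma/64,\qquad\sum_{j_0+T<j\le m}s_j^2\ge\Gamma/2.\tag{20}$$
Strong convexity and strong concavity at $\tilde\zeta$, followed by Young's inequality, show that every feasible pair satisfies
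$$\operatorname{Gap}(\hat x,\hat y)\ge g_\pi(\hat x,\tilde y)-g_\pi(\tilde x,\hat y)\ge\tfrac\sigma4|\hat x-\tilde x|^2-\gamma_m.\tag{21}$$

**Information in a query.** Say that $\zeta$ *hits* a word $a$ if $|\zeta|^2\le e^{2/\eta}$ and $\max\{|x(a)|,|y(a)|\}\ge\delta$. A point hits at most $8me^{4/\eta}$ words.

For $k>j_0$, let $g^{[k]}$ be obtained from $g_\pi$ by deleting the terms with $j\ge k$ from all the sums $Z_{k'}$. This makes $\chi_{k'}$ identically zero for $k'>k$, so $g^{[k]}$ depends on $\pi$ only through $\pi_k$. If $\zeta$ hits none of $\pi_k,\dots,\pi_m$, then $g_\pi=g^{[k]}$ near $\zeta$. Indeed, either $|\zeta|^2>e^{2/\eta}$ and all cutoffs in both functions vanish locally, or all the deleted terms vanish locally.

Draw the last $m-j_0$ letters of $\pi$ independently and uniformly, and fix the algorithm's random seed. Consider the simulated run in which query $i$ is answered using $g^{[j_0+i]}$. Regard $(\hat x,0)$ as query $T+1$.

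In this run, query $i$ is determined by $\pi_{j_0+i-1}$. Given that prefix, any specified longer word is a prefix of $\pi$ with probability at most $1/W$. So the probability that some query $i\le T+1$ hits one of $\pi_{j_0+i},\dots,\pi_m$ is at most
$$8m(T+1)e^{4/\eta}/W.$$
This is at most $1/4$ for large $W$. Outside this event, induction on $i$ shows that the simulated and true runs coincide.

In that case, either $|\hat x|>e^{1/\eta}$, or $|\hat x(\pi_j)|<\delta$ for all $j_0+T<j\le m$. By (20),
$$|\hat x-\tilde x|\ge\min\Big\{e^{1/\eta}-\frac{|s|}{\sqrt\sigma},\ \sqrt{\frac\Gamma{2\sigma}}-\delta\sqrt m\Big\}\ge\sqrt{\frac\Gamma{8\sigma}},$$
provided $\eta$ is small. None of the conditions on $\eta$ involves $W$, so the order of choices is consistent.

Now (20) and (21) give $\operatorname{Gap}(\hat x,\hat y)\ge\Gamma/64$. This holds with probability at least $3/4$ over $\pi$ and the seed, and hence over the seed for some fixed $\pi$. Lemma 5(c) completes the proof with $c_1=\min\{c_0/64,1/e\}$. □

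### 7.4 Proof of the lower bounds in Theorem 1

Take $c=c_1^2$. For $\epsilon\le c\Delta$ we have $\ln(c_1\Delta/\epsilon)\ge\frac12\ln(\Delta/\epsilon)$. Proposition 1 with $S=\Delta$ then shows that success requires
$$T\ge\tfrac n4\ln(\Delta/\epsilon).\tag{22}$$
Throughout, set $\vartheta_1=\min\{\theta_x,\kappa_x/36\}$. By Lemma 4, $E$ has a $\theta_x$-prox function. Since $\theta_x\le\kappa_x$, we have $\ell_1\ge\sqrt{\theta_x\kappa_x}/36$.

*Part (ii).* Take $\vartheta_2=\min\{\theta_y,\kappa_y/36\}$, $\mathcal Y=F$ and $\beta=2\ell_1\ell_2$. Then $n\ge2\sqrt{\theta_x\kappa_x\theta_y\kappa_y}/36^2$, and (22) is the claimed bound.

*Part (i).* Take $\vartheta_2=1$, so that $F$ is Euclidean. Let $\mathcal Y=\{y:|y|^2\le2\Omega\}$ and $\psi=\frac12|\cdot|^2$. Then (A3) holds at $y_0=0$, and we are free to choose $\mu$.

With $\mu=L/36$ and $\beta=0$, (22) gives
$$T\ge\tfrac{\ell_1}4\ln(\Delta/\epsilon).\tag{23}$$
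Next take $S=e\epsilon/c_1\le\Delta$ and $\mu=S/\Omega$. If $\mu\le L/36$, Proposition 1 applies with $\beta=2\ell_1\ell_2$. It gives a gap larger than $\epsilon$ whenever $T<n/2$. Success therefore requires
$$T\ge\ell_1\ell_2=\frac{\ell_1}6\sqrt{\frac{c_1L\Omega}{e\,\epsilon}}.\tag{24}$$
The larger of (23) and (24) is at least half their sum, which is the claimed bound. If instead $\mu>L/36$, then $L\Omega/\epsilon<36e/c_1$, and (23) alone has the required order. □

## 8 Conclusion

The conceptual $\mathcal O(1/k^2)$ rate of [14] can be realised with $\mathcal O(\sqrt{\theta_x\kappa_x})$ gradients per iteration, after a logarithmic number of warm-up iterations. The resulting complexity is optimal. Under strong concavity the primal and dual prox constants both enter, and the worst-case complexity is $\Theta(\kappa_x\kappa_y\log(\Delta/\epsilon))$.

Our upper bounds hold in every norm. The lower bounds are worst-case statements over norms with given prox constants, and they use specially constructed spaces of very large dimension. They do not determine the complexity in a prescribed space such as $\ell_\infty^d$.
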